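# A Short Proof of the Error Bound and Linear Convergence of the Proximal Gradient Method for the Sparse Group Lasso

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the minimization of a strongly convex function of $Ax$ plus the sparse group Lasso penalty, where $A$ is an arbitrary matrix. Zhang, Jiang and Luo proved that this problem satisfies a local error bound, and deduced that the proximal gradient method converges linearly. We give a short, self-contained proof of both results. It uses one explicit piecewise affine function which, up to constants, lies between the distance to the solution set and the square root of the optimality gap. The first comparison is checked at finitely many vertices, and the second by expanding a square. No case analysis of groups, limiting argument or previously known error bound is needed.

**Keywords** Proximal gradient method · Error bound · Quadratic growth · Linear convergence · Sparse group Lasso

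## 1 Introduction

This paper concerns the convex problem

$$\min_{x\in\mathbb R^n}F(x)=f_1(x)+f_2(x). \tag{1}$$

Its nonsmooth part is

$$f_1(x)=\sum_{J\in\mathcal J}w_J\|x_J\|+\lambda\|x\|_1, \tag{2}$$

where $\mathcal J$ partitions $\{1,\dots,n\}$, the weights $w_J$ and $\lambda$ are nonnegative, and $\|\cdot\|$ is the Euclidean norm. Its smooth part is

$$f_2(x)=h(Ax), \tag{3}$$

where $A\in\mathbb R^{m\times n}$ has any rank, and $h:\mathbb R^m\to\mathbb R$ is continuously differentiable and strongly convex with modulus $\sigma>0$. We write $F^*$ for the optimal value and $\bar X$ for the solution set.

The only property of (2) that we use is that it is a sum of Euclidean norms of linear maps,

$$f_1(x)=\sum_{i=1}^q\|B_ix\|. \tag{4}$$

The maps $B_i$ are $x\mapsto w_Jx_J$ for $J\in\mathcal J$ and $x\mapsto\lambda x_j$ for $1\leqslant j\leqslant n$.

### 1.1 Motivating Applications

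**Example 1** The choice $h(y)=\frac12\|y-d\|^2$ gives the sparse group Lasso [3], which selects both groups and variables within groups. With fewer observations than variables, $A$ has a nontrivial kernel, and the solution need not be unique.

**Example 2** The choice $h(y)=\sum_j(\log(1+e^{y_j})-d_jy_j)$, with $d_j\in\{0,1\}$ and $\lambda=0$, gives the logistic group Lasso [7]. This loss is strongly convex only on bounded sets, which is enough for our proof (see Remark 1).

### 1.2 Proximal Gradient Method

For a closed proper convex function $\varphi$, let $\operatorname{prox}_\varphi(y)$ be the minimizer of $\varphi+\frac12\|\cdot-y\|^2$. The proximal gradient method (PGM) with stepsizes $\alpha_k>0$ is

$$x^{k+1}=\operatorname{prox}_{\alpha_kf_1}\big(x^k-\alpha_k\nabla f_2(x^k)\big),\qquad k=0,1,2,\dots. \tag{5}$$

Luo and Tseng [6] showed, for polyhedral constraints, that an error bound can replace strong convexity in a proof of linear convergence. Tseng [10] obtained such a bound for the group Lasso, and Zhang, Jiang and Luo [13] extended it to (2). The proof in [13] argues by contradiction. It follows the explicit shrinkage formula along nested subsequences, with three cases for each group.

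Simpler approaches have appeared since. Zhou and So [14] gave a general framework and applied it to the group Lasso. Drusvyatskiy and Lewis [2] streamlined it by passing through quadratic growth. For (2), Li and Li [5, Remark 4.14] recently recovered the least squares case from a metric subregularity theorem of Yuan, Zeng and Zhang [12]. The shortest route we know is that of [2, 14]. Writing $\bar g$ for the gradient of $f_2$ at a solution, it requires:

- a description of $\bar X$ as the intersection of an affine set with $(\partial f_1)^{-1}(-\bar g)$;
- a proof that the latter set is polyhedral;
- a proof that $\partial f_1$ is metrically subregular, or an equivalent growth estimate;
- Hoffman's bound [4], or linear regularity of polyhedra, to handle the intersection.

The second and third items lead to case distinctions. Already for one weighted norm, the inverse image can be a point, a ray or the whole space.

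In this paper we replace these four ingredients by two direct estimates on one function, defined in (11). We never compute the solution set, the inverse subdifferential or the proximity operator. The error bound we obtain is slightly stronger than that of [13], since it does not require the residual to be small.

Our contribution is this function and the short argument it permits. The surrounding ideas come from earlier work. The role of polyhedrality goes back to [6, 14], and Lemma 1 is a bounded form of Hoffman's bound, which we prove by a standard vertex argument. Splitting the optimality gap with a multiplier, and passing from quadratic growth to an error bound, are taken from [2]. Section 4 follows the scheme of [6, 13], shortened by an inequality from [1]. All these steps are proved below.

## 2 Preliminaries

We use the following textbook facts.

(i) For a closed proper convex function $\varphi$, the map $\operatorname{prox}_\varphi$ is nonexpansive [9, Sect. 31], and

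$$p=\operatorname{prox}_\varphi(y)\iff y-p\in\partial\varphi(p). \tag{6}$$

(ii) Subdifferentials of finite convex functions obey the sum rule and the chain rule for linear maps [9, Theorems 23.8 and 23.9]. Thus the subgradients of (4) at $x$ are the vectors $\sum_iB_i^Tu_i$ with $\|u_i\|\leqslant1$ and $\langle u_i,B_ix\rangle=\|B_ix\|$.

(iii) A polytope, that is, a bounded polyhedron, is the convex hull of its finitely many vertices [9, Sects. 18 and 19].

(iv) If $\nabla f_2$ is $L$-Lipschitz, then $f_2(y)\leqslant f_2(x)+\langle\nabla f_2(x),y-x\rangle+\frac L2\|y-x\|^2$ [8, Lemma 1.2.3].

Suppose that $\bar X\neq\emptyset$. Fix any $\bar x\in\bar X$ and put $\bar y=A\bar x$. By strong convexity,

$$D(y):=h(y)-h(\bar y)-\langle\nabla h(\bar y),y-\bar y\rangle\geqslant\frac\sigma2\|y-\bar y\|^2. \tag{7}$$

**Proposition 1** *There are vectors $u_1,\dots,u_q$ with $\|u_i\|\leqslant1$ such that the linear functions $s_i(x):=\langle u_i,B_ix\rangle$ satisfy*

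$$F(x)-F^*=D(Ax)+\sum_{i=1}^q\big(\|B_ix\|-s_i(x)\big),\qquad\forall x\in\mathbb R^n. \tag{8}$$

*Proof* Since $0\in\partial F(\bar x)$, fact (ii) gives vectors $u_i$ with

$$\|u_i\|\leqslant1,\qquad s_i(\bar x)=\|B_i\bar x\|,\qquad A^T\nabla h(\bar y)=-\sum_iB_i^Tu_i.$$

Taking the inner product of the last equation with $x-\bar x$ gives $\langle\nabla h(\bar y),Ax-\bar y\rangle=f_1(\bar x)-\sum_is_i(x)$. Hence $D(Ax)=f_2(x)-F^*+\sum_is_i(x)$, which is (8). □

## 3 Error Bound Condition

We work under the hypotheses of [13].

**Assumptions**

- (A1) $f_1$ is proper, convex and lower semicontinuous. This is automatic for (2) and (4).
- (A2) $f_2$ is convex and differentiable on $\mathbb R^n$, and $\nabla f_2$ is Lipschitz with constant $L>0$.
- (A3) $F(x)\to+\infty$ as $\|x\|\to+\infty$.

Under these assumptions the level sets of $F$ are compact, and $\bar X$ is nonempty, compact and convex.

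**Error Bound Condition** Put

$$\operatorname{dist}_{\bar X}(x)=\min_{z\in\bar X}\|x-z\|,\qquad r(x)=\operatorname{prox}_{f_1}\big(x-\nabla f_2(x)\big)-x. \tag{9}$$

The *local error bound* is the statement that for each $\xi\geqslant F^*$ there are $\kappa,\varepsilon>0$ with

$$\operatorname{dist}_{\bar X}(x)\leqslant\kappa\|r(x)\|\qquad\text{whenever }F(x)\leqslant\xi\text{ and }\|r(x)\|\leqslant\varepsilon. \tag{10}$$

The following theorem contains [13, Theorem 1].

**Theorem 1** *Let $f_1$ be given by (2), or more generally by (4), let $f_2$ be given by (3), and assume (A1)–(A3). Then for each $\xi\geqslant F^*$ there is $\kappa>0$ such that $\operatorname{dist}_{\bar X}(x)\leqslant\kappa\|r(x)\|$ whenever $F(x)\leqslant\xi$. In particular, (10) holds.*

Take $u_i$ and $s_i$ from Proposition 1, and write $t_+=\max\{t,0\}$. The proof is built on the function

$$\ell(x):=\|E(x)\|_1,\qquad E(x):=\big(Ax-\bar y,\ B_1x-s_1(x)_+u_1,\ \dots,\ B_qx-s_q(x)_+u_q\big)\in\mathbb R^N, \tag{11}$$

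where $N$ is the total number of rows of $A,B_1,\dots,B_q$. To motivate it, note that when $\|u_i\|=1$, the block with index $i$ measures how far $B_ix$ is from the ray spanned by $u_i$. When $\|u_i\|<1$, that block vanishes only if $B_ix=0$. One formula covers both situations, so the proof never separates them.

**Lemma 1** *For each cube $Q=[-R,R]^n$ there is $\theta>0$ such that*

$$\operatorname{dist}_{\bar X}(x)\leqslant\theta\,\ell(x),\qquad\forall x\in Q. \tag{12}$$

**Lemma 2** *For each cube $Q=[-R,R]^n$ there is $C>0$ such that*

$$\ell(x)^2\leqslant C\big(F(x)-F^*\big),\qquad\forall x\in Q. \tag{13}$$

The short proofs of these lemmas are in Appendices A and B.

*Proof of Theorem 1* Let $F(x)\leqslant\xi$ and $p=x+r(x)$. The level set is bounded and $p$ is a Lipschitz function of $x$, so all such points $p$ lie in one cube $Q$. With $K=\theta^2C$, the two lemmas give

$$\operatorname{dist}_{\bar X}(p)^2\leqslant K\big(F(p)-F^*\big). \tag{14}$$

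By (6), $-r(x)-\nabla f_2(x)\in\partial f_1(p)$. Therefore $g:=\nabla f_2(p)-\nabla f_2(x)-r(x)$ belongs to $\partial F(p)$, and $\|g\|\leqslant(1+L)\|r(x)\|$. If $\bar p$ is the point of $\bar X$ nearest to $p$, then

$$F(p)-F^*\leqslant\langle g,p-\bar p\rangle\leqslant(1+L)\|r(x)\|\operatorname{dist}_{\bar X}(p). \tag{15}$$

Together, (14) and (15) give $\operatorname{dist}_{\bar X}(p)\leqslant K(1+L)\|r(x)\|$. Since $\|x-p\|=\|r(x)\|$, the theorem holds with $\kappa=1+K(1+L)$. □

**Remark 1** Strong convexity is used only in Lemma 2, through inequality (7) for $y\in AQ$. It therefore suffices that $h$ be strongly convex on bounded convex sets.

**Remark 2** One may instead drop the restriction $F(x)\leqslant\xi$ from (10) and keep the restriction on the residual. Choose $Q$ to contain every point within distance $1$ of $\bar X$, and let $K$ be the corresponding constant. Suppose that $\operatorname{dist}_{\bar X}(p)>1$. Apply (14) to the point of the segment $[\bar p,p]$ at distance $1$ from $\bar p$. Convexity then gives $F(p)-F^*\geqslant\operatorname{dist}_{\bar X}(p)/K$, and (15) gives $\|r(x)\|\geqslant1/(K(1+L))$. Any smaller residual thus forces $p\in Q$, and the proof above applies.

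## 4 Linear Convergence

In this section $f_1$ and $f_2$ are any functions satisfying (A1) and (A2), with $\bar X\neq\emptyset$. Let $\{x^k\}$ be generated by (5) with $0<\underline\alpha\leqslant\alpha_k\leqslant1/L$. For $k\geqslant1$, put

$$e_k=F(x^k)-F^*<\infty,\qquad\delta_k=\|x^{k+1}-x^k\|.$$

We need three estimates.

**Step 1 Sufficient decrease.**

$$\delta_k^2\leqslant2\alpha_k(e_k-e_{k+1}). \tag{16}$$

**Step 2 Cost-to-go estimate.**

$$2\alpha_ke_{k+1}\leqslant\operatorname{dist}_{\bar X}(x^k)^2. \tag{17}$$

**Step 3 Residual estimate.**

$$\|r(x^k)\|\leqslant(2+1/\underline\alpha)\,\delta_k. \tag{18}$$

To prove them, abbreviate $x^k,x^{k+1},\alpha_k$ to $x,x^+,\alpha$. By (6),

$$v:=(x-x^+)/\alpha-\nabla f_2(x)\in\partial f_1(x^+).$$

For $z\in\operatorname{dom}f_1$, this inclusion, fact (iv) and the convexity of $f_2$ give

$$\begin{aligned}
f_1(x^+)-f_1(z)&\leqslant\langle v,x^+-z\rangle,\\
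f_2(x^+)-f_2(z)&\leqslant\langle\nabla f_2(x),x^+-z\rangle+\tfrac L2\|x^+-x\|^2.
\end{aligned}$$

Adding these and using $\alpha L\leqslant1$, we obtain the inequality of [1, Lemma 2.3]:

$$2\alpha\big(F(x^+)-F(z)\big)\leqslant2\langle x-x^+,x^+-z\rangle+\|x^+-x\|^2=\|x-z\|^2-\|x^+-z\|^2.$$

The choice $z=x$ gives (16). Choosing $z$ to be the point of $\bar X$ nearest to $x$ gives (17).

Finally, $x^+=\operatorname{prox}_{f_1}(x^++v)$ by (6), so nonexpansiveness yields

$$\|x+r(x)-x^+\|\leqslant\|x-\nabla f_2(x)-x^+-v\|=|1-1/\alpha|\,\|x-x^+\|.$$

The triangle inequality now gives (18).

The next theorem contains [13, Theorem 2].

**Theorem 2** *Assume that (A1) and (A2) hold, that $\bar X\neq\emptyset$, and that the local error bound (10) holds. If $0<\underline\alpha\leqslant\alpha_k\leqslant1/L$ for all $k$, then the iterates (5) converge R-linearly to a point of $\bar X$, and $F(x^k)$ converges Q-linearly to $F^*$. In particular, these conclusions hold for such stepsizes under the hypotheses of Theorem 1.*

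*Proof* By (16), the nonnegative sequence $\{e_k\}$ is nonincreasing and $\delta_k\to0$. By (18), $r(x^k)\to0$. Hence (10), with $\xi=F(x^1)$, applies for all large $k$ and gives

$$\operatorname{dist}_{\bar X}(x^k)\leqslant c\,\delta_k,\qquad c:=\kappa(2+1/\underline\alpha). \tag{19}$$

Chaining (17), (19) and (16), we get $e_{k+1}\leqslant c^2(e_k-e_{k+1})$. Thus, for all large $k$,

$$e_{k+1}\leqslant\tau^2e_k,\qquad\tau:=\frac{c}{\sqrt{1+c^2}}<1.$$

By (16) again, $\delta_k\leqslant\sqrt{2e_k/L}\leqslant M\tau^k$ for some constant $M$. So $\{x^k\}$ has a limit $x^\infty$, and $\|x^k-x^\infty\|\leqslant M\tau^k/(1-\tau)$. Since $\bar X$ is closed, (19) shows that $x^\infty\in\bar X$. □

Under the hypotheses of Theorem 1 the residual need not be small, so $e_{k+1}\leqslant\tau^2e_k$ holds for every $k\geqslant1$.

## 5 Closing Remarks

We have derived the error bound and the linear convergence theorem of [13] from the chain

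$$\operatorname{dist}_{\bar X}^2\leqslant\theta^2\ell^2\leqslant\theta^2C\,(F-F^*),$$

valid on any cube. The first inequality holds because $\ell$ is piecewise affine and vanishes only at solutions. The second expresses the curvature of $h$ and of the Euclidean ball. Since only the form (4) is used, the argument also covers overlapping groups and the group fused Lasso, whose Kurdyka–Łojasiewicz exponents are studied by other methods in [11]. For those penalties, however, the step (5) need not have a closed form. The constant $\theta$ is determined by a possibly large set of vertices, and we do not claim a sharp rate.

## Appendix A: Proof of Lemma 1

First, every zero of $\ell$ is a solution. If $\ell(v)=0$, then $Av=\bar y$ and $B_iv=s_i(v)_+u_i$ for all $i$. Taking the inner product with $u_i$ shows that $s_i(v)\geqslant0$. Taking norms then shows that $\|B_iv\|\leqslant s_i(v)$. By (8), $F(v)\leqslant F^*$, so $v\in\bar X$.

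Next, $Q$ is a union of finitely many polytopes on each of which $\ell$ is affine. Indeed, prescribing a sign ($\geqslant0$ or $\leqslant0$) for each linear function $s_i$ makes $E$ affine. Prescribing in addition a sign for each coordinate of that affine map makes $\ell=\|E\|_1$ affine.

These polytopes have finitely many vertices in total, and $\operatorname{dist}_{\bar X}$ vanishes wherever $\ell$ does. So there is $\theta>0$ with $\operatorname{dist}_{\bar X}(v)\leqslant\theta\ell(v)$ at every vertex $v$. Any $x\in Q$ is a convex combination $\sum_jt_jv^j$ of the vertices of one polytope. Since the distance to a convex set is a convex function,

$$\operatorname{dist}_{\bar X}(x)\leqslant\sum_jt_j\operatorname{dist}_{\bar X}(v^j)\leqslant\theta\sum_jt_j\ell(v^j)=\theta\,\ell(x).\qquad\square$$

## Appendix B: Proof of Lemma 2

Let $z$ and $u$ be vectors with $\|u\|\leqslant1$, and put $s=\langle u,z\rangle$. Since $s\,s_+=s_+^2$ and $s\leqslant s_+\leqslant\|z\|$,

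$$\|z-s_+u\|^2\leqslant\|z\|^2-s_+^2=(\|z\|+s_+)(\|z\|-s_+)\leqslant2\|z\|\,(\|z\|-s).$$

Choose $\rho\geqslant1/\sigma$ such that $\|B_ix\|\leqslant\rho$ for all $i$ and all $x\in Q$. Apply the inequality above with $z=B_ix$ and $u=u_i$, and use (7) for the first block of $E(x)$. By the Cauchy–Schwarz inequality and (8),

$$\ell(x)^2\leqslant N\|E(x)\|^2\leqslant2N\rho\Big(D(Ax)+\sum_{i=1}^q\big(\|B_ix\|-s_i(x)\big)\Big)=2N\rho\,\big(F(x)-F^*\big).\qquad\square$$

## References

[1] Beck, A., Teboulle, M.: A fast iterative shrinkage-thresholding algorithm for linear inverse problems. SIAM J. Imaging Sci. **2**(1), 183–202 (2009)

[2] Drusvyatskiy, D., Lewis, A.S.: Error bounds, quadratic growth, and linear convergence of proximal methods. Math. Oper. Res. **43**(3), 919–948 (2018)

[3] Friedman, J., Hastie, T., Tibshirani, R.: A note on the group Lasso and a sparse group Lasso. arXiv:1001.0736 (2010)

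[4] Hoffman, A.J.: On approximate solutions of systems of linear inequalities. J. Res. Natl. Bur. Stand. **49**(4), 263–265 (1952)

[5] Li, J., Li, Q.: Primal-dual error bounds and KKT metric subregularity in convex composite optimization. arXiv:2610.08587 (2026)

[6] Luo, Z.Q., Tseng, P.: On the linear convergence of descent methods for convex essentially smooth minimization. SIAM J. Control Optim. **30**(2), 408–425 (1992)

[7] Meier, L., van de Geer, S., Bühlmann, P.: The group Lasso for logistic regression. J. R. Stat. Soc. B **70**(1), 53–71 (2008)

[8] Nesterov, Y.: Introductory Lectures on Convex Optimization. Kluwer, Boston (2004)

[9] Rockafellar, R.T.: Convex Analysis. Princeton Univ. Press, Princeton (1970)

[10] Tseng, P.: Approximation accuracy, gradient methods, and error bound for structured convex optimization. Math. Program. **125**(2), 263–295 (2010)

[11] Yu, P., Li, G., Pong, T.K.: Kurdyka–Łojasiewicz exponent via inf-projection. arXiv:1902.03635 (2019)

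[12] Yuan, X., Zeng, S., Zhang, J.: Discerning the linear convergence of ADMM for structured convex optimization through the lens of variational analysis. J. Mach. Learn. Res. **21**(83), 1–75 (2020)

[13] Zhang, H., Jiang, J., Luo, Z.Q.: On the linear convergence of a proximal gradient method for a class of nonsmooth convex minimization problems. J. Oper. Res. Soc. China **1**, 163–186 (2013)

[14] Zhou, Z., So, A.M.C.: A unified approach to error bounds for structured convex optimization problems. Math. Program. **165**(2), 689–728 (2017)
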